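# The Minimax Task Complexity of In-Distribution Online Adaptation in Offline Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is meta-trained offline can be trusted only on episodes that resemble its data. Wang et al. (2023) showed that, as the dataset grows, some training task yields a hypothesis whose batch-constrained policies stay in distribution on a new task. With $S$ states, $A$ actions and $R$ reward values, their bound reaches leaving probability $\epsilon$ with order $\epsilon^{-SA(S+R)}$ tasks and $1/(d\epsilon^2)$ trajectories per task, where $d$ is the smallest positive visitation probability. We determine the minimax number of tasks up to a factor depending only on $S,A,R$, whenever each task has at least logarithmically many trajectories. With $1/(d\epsilon)$ trajectories per task, this number does not depend on $\epsilon$. With no coverage assumption, horizon $H$ and at least $1/\epsilon$ trajectories, it has order $(\epsilon\log(1/\epsilon))^{-(SA-H)(R-1)}$. We also give an algorithm that competes with the best hypothesis at a polynomial cost independent of the number of tasks. Finally, when policies may be stitched from the pooled data of $m$ tasks and layers have equal width, the minimax number of out-of-distribution episodes among $N$ is $\tilde\Theta(\min\{N,SA+N\cdot SAR/m\})$.

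## 1 Introduction

Offline meta reinforcement learning (offline meta-RL) trains an agent on logged data from many tasks, so that it can solve a new task in a few episodes (Li et al., 2021; Dorfman et al., 2021). Each task is usually logged by its own behavior policy. An agent that tries the wrong behavior in a new task may therefore see states and rewards that never occur in the corresponding data.

Wang et al. (2023) formalized this difficulty and proposed to infer the task from in-distribution episodes only. Their Theorem 3 says that some task hypothesis generates such episodes. Its proof takes the training task nearest to the test task and applies a simulation lemma. The resulting rate is very slow and depends on coverage. It comes with no lower bound and no estimate of the cost of finding the hypothesis.

A two-armed bandit shows that distance between tasks is not the real obstacle. Let all tasks be identical. Suppose the behavior policy pulls the second arm about $u$ times per sub-dataset, and that this arm pays an unusual reward with probability $2\epsilon$. A sub-dataset is safe if it omits the arm, which batch-constrained policies then cannot use. It is also safe if it contains the unusual reward. These events have total probability of order $e^{-u}+u\epsilon$, which can be as small as $\epsilon\log(1/\epsilon)$. Thus about $1/(\epsilon\log(1/\epsilon))$ training tasks are needed although all distances are zero.

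We show that this effect governs the rate in every layered MDP. Our contributions are:

1. Matching upper and lower bounds for the quantity controlled in Theorem 3 of Wang et al., with or without coverage (Theorem 1).
2. An explicit bound in which their sum of two error terms becomes a product of two faster terms (Theorem 2).
3. An algorithm that competes with the best hypothesis (Theorem 4), and polynomial minimax rates for policies stitched across tasks (Theorem 5).

## 2 Notations and Preliminaries

### 2.1 Standard Meta-RL

We use the finite model of Wang et al. (2023). The state space is a disjoint union of nonempty layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$ and has $S$ states in total. There are $A\ge2$ actions and $R\ge2$ reward values in $[0,1]$. A task $\kappa$ draws the reward from $R^\kappa(\cdot|s,a)$ and, independently, a state of the next layer from $P^\kappa(\cdot|s,a)$. The expected return of a policy $\pi$ is $\mathcal J_\kappa(\pi)$.

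An *atom* is a triple $(s,a,r)$, and
$$n=SAR$$
is the number of atoms. We identify an episode $\tau$ with the set of its $H$ atoms.

### 2.2 Offline Meta-RL

An *instance* $\theta=(\kappa,\mu)$ is a task together with a Markov behavior policy. Let $\rho_\theta(s,a)$ be the probability that an episode of $\mu$ in $\kappa$ visits $(s,a)$. The *coverage* $d(\theta)$ is the smallest positive value of $\rho_\theta$.

The training instances $\theta_1,\dots,\theta_m$ and the test instance $\theta_{test}$ are i.i.d. from an arbitrary distribution $p$. Sub-dataset $i$ consists of $K$ independent episodes of $\theta_i$. Its *support* $B_i$ is the set of atoms they contain.

### 2.3 In-Distribution Online Adaptation

For a set of atoms $B$, the batch-constrained class $\Pi^B$ contains the policies that, at every state appearing in $B$, use only actions appearing with that state in $B$ (Fujimoto et al., 2019). In each episode, a batch-constrained meta-policy offers a policy $\pi_i\in\Pi^{B_i}$ for every hypothesis $i$. These policies may depend on earlier episodes.

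Following Definition 6 of Wang et al., let $p_{out}^{\kappa,B}(\pi)$ be the probability that an episode of $\pi$ in $\kappa$ is not contained in $B$. Put
$$\ell(\kappa,B)=\max_{\pi\in\Pi^B}p_{out}^{\kappa,B}(\pi),\qquad L=\min_{i\le m}\ell(\kappa_{test},B_i).$$
Then $L\le\epsilon$ holds exactly when every batch-constrained meta-policy has a hypothesis that stays in its sub-dataset with probability at least $1-\epsilon$.

Wang et al. derive their Theorem 3 from their Lemma 5, which states the following bound at confidence $1-\delta$:
$$L\le 2H^2S^2AR\left(\sqrt{\frac{\log(2S^2A/\delta)}{K\hat d}}+2\Big(\frac{\log(1/\delta)}{m}\Big)^{\frac1{SA(S+R)}}\right).\tag{1}$$
Here $\hat d$ is the counterpart of $d(\theta)/H$ in the empirical MDP of the nearest training task. Our results use the population coverage, or no coverage at all.

## 3 Theory: How Many Tasks Does In-Distribution Adaptation Need?

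All proofs are in Appendix A.

### 3.1 The Minimax Rate

**Definition 1 (Task Complexity).** Let $m^*(\epsilon,\delta,K,d)$ be the least $m$ such that $\mathbb P(L>\epsilon)\le\delta$ for every $p$ under which $d(\theta)\ge d$ almost surely. The case $d=0$ puts no restriction on $p$.

**Theorem 1.** *There is a constant $C=C(S,A,R)$ with the following property. For every layered state space, $0<\epsilon\le1/C$, $0\le d\le1/C$, $0<\delta\le1/2$ and $K\ge C\log(1/\epsilon)$,*
$$\frac{\Phi}{C\delta}\le m^*(\epsilon,\delta,K,d)\le\frac{C\Phi}{\delta},$$
*where*
$$\Phi=\Big(1+\frac1{K\epsilon}\Big)^{H(R-1)}\Big(1+\frac1{\epsilon\,(Kd+\log(1/\epsilon))}\Big)^{(SA-H)(R-1)}.$$

The upper bound never compares the parameters of two tasks. It shows that data drawn from the test instance would have a safe support with probability at least of order $1/\Phi$. There are at most $2^n$ supports, so a missing-mass argument shows that the training tasks reproduce one of these safe supports.

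The two factors of $\Phi$ come from two kinds of state-action pairs. Every layer has a pair that is visited a constant fraction of the time. Each of the other $SA-H$ pairs can behave like the second arm in Section 1.

The table compares the rates for fixed $S,A,R,\delta$ and small $d$.

| Result | Data per task | Number of tasks |
|---|---|---|
| Bound (1) | $Kd$ of order $\epsilon^{-2}$ | $O(\epsilon^{-SA(S+R)})$ |
| Theorem 1 | $Kd\ge1/\epsilon$ | $\Theta(1)$ |
| Theorem 1 | $d=0$, $K\ge1/\epsilon$ | $\Theta\big((\epsilon\log\frac1\epsilon)^{-(SA-H)(R-1)}\big)$ |
| Theorem 1 | $d=0$, $K=\lceil C\log\frac1\epsilon\rceil$ | $\Theta\big((\epsilon\log\frac1\epsilon)^{-SA(R-1)}\big)$ |
| Theorem 3 | $d=0$, fixed $K\ge n$ | $\Theta(\epsilon^{-(SR-H)})$ |

The safe support is one that the test instance could itself have produced. For expert data this also gives a guarantee on returns.

**Corollary 1.** *In the setting of Theorem 1, let $m\ge C\Phi/\delta$, and suppose that almost surely $d(\theta)\ge d$ and $\mu$ is optimal in $\kappa$. With probability at least $1-\delta$, there is an $i$ such that every $\pi\in\Pi^{B_i}$ satisfies*
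$$p_{out}^{\kappa_{test},B_i}(\pi)\le\epsilon\qquad\text{and}\qquad\mathcal J_{\kappa_{test}}(\pi)\ge\max_{\pi'}\mathcal J_{\kappa_{test}}(\pi')-H\epsilon.$$

### 3.2 Explicit Bounds under Coverage

**Theorem 2.** *Let $D=SA(R-1)$. Suppose that $d(\theta)\ge d$ almost surely, $Kd\ge2nR$ and $\delta m\ge4^n$. With probability at least $1-\delta$,*
$$L\le\frac{2nHR}{Kd}\Big(\frac{4^n}{\delta m}\Big)^{1/D}\le\frac{32\,nHR}{Kd}\,(\delta m)^{-1/D}.$$

Relative to (1), the dependence on $K$ improves from $K^{-1/2}$ to $K^{-1}$. The exponent of $m$ improves from $1/(SA(S+R))$ to $1/(SA(R-1))$. The two terms also multiply, so the error vanishes when either $K$ or $m$ grows.

The condition on $m$ is exponential. However, (1) is vacuous unless $m\ge(4H^2S^2AR)^{SA(S+R)}\log(1/\delta)$, and our condition has the right order in the exponent.

**Proposition 1.** *If $\epsilon<1/(SR)$, $\delta\le1/2$, $0<d\le1/(SA)$ and $Kd\ge2nHR/\epsilon$, then*
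$$\frac{2^{n/2}}{12\,\delta}\le m^*(\epsilon,\delta,K,d)\le\Big\lceil\frac{4^n}{\delta}\Big\rceil.$$

Our bounds have $1/\delta$ where (1) has $\log(1/\delta)$, and this change is necessary. Lemma 3 below with $q=1$ shows that $1/(4\delta)$ tasks are needed for every $K$, even with two deterministic instances. Hence (1) cannot hold as written for small $\delta$. The proof of Lemma 10 in Wang et al. treats events that share the test task as independent. Their qualitative conclusion is unaffected.

### 3.3 More Trajectories Can Require More Tasks

Theorem 1 needs a lower bound on $K$, because small sub-datasets obey a different law.

**Theorem 3.** *There is a constant $C=C(S,A,R)$ such that, for $\epsilon\le1/C$, $\delta\le1/2$ and $K\ge n$,*
$$\frac1{C\delta}\Big(1+\frac1{K\epsilon}\Big)^{SR-H}\le m^*(\epsilon,\delta,K,0)\le\frac{CA^{HK}}{\delta}\Big(1+\frac1{K\epsilon}\Big)^{SR-H}.$$

For $n\le K=o(\log(1/\epsilon))$, the exponent of $1/\epsilon$ is $SR-H$. At $K=\lceil C\log(1/\epsilon)\rceil$ it is the strictly larger number $SA(R-1)$. The reason is that a small sub-dataset can easily contain only one action per state, which leaves a batch-constrained policy fewer ways to exit.

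## 4 OHS: Optimistic Hypothesis Selection

Section 3 concerns the existence of a safe hypothesis. We now count the out-of-distribution episodes incurred during $N$ adaptation episodes. Let $U=\bigcup_iB_i$ be the pooled support. An $H$-step version of the bandit example of Wang et al. shows two obstacles.

**Proposition 2.** *There is a distribution over deterministic tasks with expert behavior policies such that, for all $m$ and $K$:*

*(i) Thompson sampling that discards out-of-distribution episodes produces no in-distribution episode among the first $N$, with probability at least $1-NA^{-H}$.*

*(ii) With probability at least $1-mA^{-H}$, every policy in every $\Pi^{B_i}$ surely leaves $U$.*

We remove the first obstacle by learning from the discarded episodes, and the second by stitching.

### 4.1 Finding an In-Distribution Hypothesis

Write $y=(s,a)$ for a pair and $o=(r,s')$ for its outcome, with $s'=s_0$ in the last layer. Let $k(y)$ and $k(y,o)$ be the counts over the completed adaptation episodes. Set $\xi=1/(4H)$ and $\iota=\log(2SnN^2)$.

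**Algorithm 1 (OHS).** In each episode:

1. Form the lower estimates
$$\underline P(o|y)=\frac{(k(y,o)-\iota/\xi)_+}{(1+\xi)\max\{k(y),1\}}.$$
2. For the policy $\pi_i$ offered by each hypothesis, compute
$$\underline p_i=\sum_{\tau\not\subseteq B_i}\ \prod_{h=0}^{H-1}\pi_i(a_h|\text{history})\,\underline P(o_h|y_h).$$
3. Run a policy $\pi_i$ with the smallest $\underline p_i$. Update the counts whether or not the episode stays in $B_i$.

For Markov policies, step 2 is a backward induction.

**Theorem 4.** *Fix any test task, dataset and batch-constrained meta-policy. Under OHS, the expected number of episodes that leave the support of the hypothesis being played is at most*
$$2NL+33HSn\,\iota^2.$$

Thus every upper bound in Section 3 is attained online up to a factor of two and an additive cost that does not depend on $m$. The algorithm needs neither $\epsilon$ nor $d$.

### 4.2 Stitching across Tasks

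Now allow any policy in $\Pi^U$, and call an episode in-distribution when it is contained in $U$. This requirement is weaker, since the atoms of an episode may come from different tasks. It makes polynomially many tasks sufficient.

**Theorem 5.** *Suppose that the layers $\mathcal S_1,\dots,\mathcal S_{H-1}$ have a common size of at least two. Let $M_N$ be the number of adaptation episodes that leave $U$. For all $m,K,N\ge1$,*
$$\inf_{\text{algorithms}}\ \sup_p\ \mathbb E[M_N]=\tilde\Theta\Big(\min\Big\{N,\ SA+\frac{N\cdot SAR}{m}\Big\}\Big).$$
*The notation hides only absolute constants and factors polylogarithmic in $SAN$. The upper bound uses policies in $\Pi^U$, and the lower bound holds for arbitrary policies.*

Up to logarithms, $SAR/\epsilon$ tasks are therefore necessary and sufficient for a small long-run out-of-distribution frequency $\epsilon$. One trajectory per task is enough, and no coverage is needed. The online part of the upper bound is a reduction to the algorithm of Zhang et al. (2024).

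## 5 Related Work

The closest work is Wang et al. (2023), from which we take the model, the leaving probability and the question. Other offline meta-RL methods address distribution shift through task representations, relabeling, online self-supervision or world models (Li et al., 2021; Dorfman et al., 2021; Pong et al., 2022; Qian et al., 2026). We know of no earlier sharpening of (1) and no earlier lower bound for its left side.

Tamar et al. (2022), Rimon et al. (2022) and Ye et al. (2023) bound the number of training tasks needed for near-optimal return. Ge et al. (2025) cover most of a task distribution by clustering task parameters, and then choose among the resulting policies online. These works assume access to the training tasks or their parameters. They do not control whether every batch-constrained policy remains in logged data, which is what produces the exponents in Theorem 1.

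Several of our tools are borrowed. Lemma 1 applies the classical bound on expected missing mass (Good, 1953; Berend & Kontorovich, 2012) to whole supports. Rajaraman et al. (2020) used missing mass to bound the probability that an imitator leaves its demonstrations, and the term $SAR/m$ in Theorem 5 follows their argument. Setting aside rarely reached parts of an MDP is familiar from reward-free exploration (Jin et al., 2020). OHS uses standard model-based optimism with a multiplicative $1/H$ slack (Azar et al., 2017), and its guarantee is a small-loss bound in the sense of Lee et al. (2020). The main new arguments are the count of safe supports in Appendix A.2 and the constructions that match it.

## 6 Conclusion

We determined how the number of tasks needed for in-distribution adaptation depends on accuracy, confidence, coverage and sub-dataset size. We also showed that competing with the best hypothesis has polynomial cost, and that stitching removes the exponential task requirement. Two gaps remain. The constant in Theorem 1 is not sharp in $S,A,R$, and the exponent is open when $K$ is a small constant multiple of $\log(1/\epsilon)$. All results concern finite models and the support-based meaning of "in-distribution".

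## Appendix A Theory

### A.1 Background and Three Lemmas

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ depending only on $S,A,R$. Note that $H\le S$. Let $\nu_\theta$ be the law of the support of $K$ episodes of $\theta=(\kappa,\mu)$. The *safe supports* of $\theta$ are
$$G_\theta=\{B:\ \nu_\theta(B)>0,\ \ell(\kappa,B)\le\epsilon\}.$$

**Lemma 1 (Transfer).** *If $\nu_\theta(G_\theta)\ge q>0$ for $p$-almost every $\theta$, then the probability that no $B_i$ lies in $G_{\theta_{test}}$ is at most $2^n/(mq)$.*

*Proof.* The supports $B_i$ are i.i.d. with law $\bar\nu=\mathbb E_\theta\nu_\theta$. Given $\theta_{test}=\theta$, the probability in question is at most $(1-\bar\nu(B))^m$ for each $B\in G_\theta$. Averaging with weights $\nu_\theta(B)/\nu_\theta(G_\theta)$ bounds it by
$$\frac1q\sum_B\nu_\theta(B)(1-\bar\nu(B))^m.$$
Take the expectation over $\theta$ and apply $u(1-u)^m\le1/m$ to each of the $2^n$ terms. ∎

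**Lemma 2 (Sampling).** *Fix $\theta$ and $K\ge n$. Let $F$ be a set of episodes and put $w(x)=\mathbb P(x\in\tau,\ \tau\in F)$ for an episode $\tau$ of $\theta$. Let $T$ be a set of atoms on which $w>0$. The probability that $K$ independent episodes all lie in $F$ and together contain $T$ is at least*
$$\mathbb P(F)^K\prod_{x\in T}c(x)^{-1},\qquad c(x)=1+\frac{2n}{Kw(x)}.$$

*Proof.* Condition on all episodes lying in $F$. They remain independent, and each contains $x$ with probability at least $w(x)$. Give each $x\in T$ its own block of $\lfloor K/n\rfloor\ge K/(2n)$ episodes. With $u=Kw(x)/(2n)$, this block contains $x$ with probability at least $1-e^{-u}\ge u/(1+u)=1/c(x)$. The blocks are independent. ∎

For the lower bounds, fix a *spine* $s_h^*\in\mathcal S_h$, an action $a^*$ and two rewards $r_0<r_1$. The *decoy* is the instance that always moves along the spine, always pays $r_1$, and has the behavior policy that always plays $a^*$. Its coverage is $1$.

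**Lemma 3 (Dilution).** *Let $\epsilon<1/2$ and $\delta\le1/2$. Let $p'$ be a distribution on instances with $d(\theta)\ge d$ and $R^\kappa(r_1|s_0,a^*)\le1/2$. Draw $\theta=(\kappa,\mu)$ and $\theta'$ independently from $p'$, and draw $B'\sim\nu_{\theta'}$. If $\mathbb P(\ell(\kappa,B')\le\epsilon)\le q$, then $m^*(\epsilon,\delta,K,d)\ge1/(4\delta q)$.*

*Proof.* Let $p$ draw from $p'$ with probability $2\delta$ and return the decoy otherwise. Suppose the test instance comes from $p'$. A policy constrained by the decoy's support leaves it in the first step with probability at least $1/2$. Hence each $i$ satisfies $\ell(\kappa_{test},B_i)\le\epsilon$ with probability at most $2\delta q$. A union bound gives
$$\mathbb P(L>\epsilon)\ge2\delta(1-2\delta qm),$$
which exceeds $\delta$ when $m<1/(4\delta q)$. ∎

### A.2 Main Results in Section 3.1

**Proof of Theorem 1, upper bound.** Put
$$\lambda_0=\tfrac14\log(1/\epsilon),\qquad\lambda=\max\{Kd,\lambda_0\},\qquad X=1+\frac1{\lambda\epsilon},\qquad Y=1+\frac1{K\epsilon}.$$
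For large $C$ we have $1\le\lambda_0\le\lambda\le K$ and $K\ge\max\{n,2SA\lambda_0\}$. Fix $\theta$ with $d(\theta)\ge d$. We will show that
$$1/\nu_\theta(G_\theta)\lesssim Y^{H(R-1)}X^{(SA-H)(R-1)}.\tag{2}$$
Since $Kd+\log(1/\epsilon)\le5\lambda$, the right side is $\lesssim\Phi$. Lemma 1 then gives the upper bound.

*Step 1: pruning.* Let $\sigma(s)$ be a most likely action of $\mu$ at $s$, so $\mu(\sigma(s)|s)\ge1/A$. Process the layers in order. Let $v(s,a)$ be the probability that an episode of $\theta$ visits $(s,a)$ after using only kept pairs in earlier layers. *Keep* $(s,a)$ if $a=\sigma(s)$ or $Kv(s,a)\ge\lambda$, and *drop* it otherwise. Note that $v(s,a)\le v(s,\sigma(s))$.

Every dropped pair $y$ satisfies
$$Kv(y)\le\lambda_0\qquad\text{and}\qquad e^{2Kv(y)}\le X.\tag{3}$$
If $\lambda=\lambda_0$, this follows from $e^{2\lambda_0}=\epsilon^{-1/2}\le1/(\lambda_0\epsilon)$. If $\lambda=Kd$, induction over the layers shows that $v=\rho_\theta$ and that all pairs with $\rho_\theta>0$ are kept. Dropped pairs then have $v=0$.

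Let $F$ be the set of episodes that use only kept pairs. Splitting by the first dropped pair gives
$$1-\mathbb P(F)=\sum_{y\text{ dropped}}v(y)\le SA\lambda_0/K\le1/2.$$
Since $1-u\ge e^{-2u}$ on $[0,1/2]$,
$$\mathbb P(F)^{-K}\le\prod_{y\text{ dropped}}e^{2Kv(y)}.\tag{4}$$
An episode lies in $F$ if it reaches a kept pair through kept pairs and then follows $\sigma$. So every kept $(s,a)$ satisfies
$$w(s,a,r)\ge A^{-H}\,v(s,a)\,R^\kappa(r|s,a).\tag{5}$$

*Step 2: target atoms.* Call a policy *pruned* if it uses only kept pairs. Let $T$ be the set of atoms that some pruned policy produces in $\kappa$ with probability at least $\epsilon/n$. Each $(s,a,r)\in T$ has $(s,a)$ kept and $R^\kappa(r|s,a)\ge\epsilon/n$.

Suppose that $B$ is a union of episodes in $F$ and contains $T$. Take $\pi\in\Pi^B$ and replace it by $\sigma$ at states absent from $B$. This does not change its leaving probability, because an episode that reaches such a state leaves $B$ anyway. The new policy is pruned. A union bound over the atoms outside $T$ gives $\ell(\kappa,B)\le\epsilon$.

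*Step 3: every $x\in T$ has $c(x)\lesssim X$.* Let $\mathcal Y$ consist of $(s_0,\sigma(s_0))$ and all kept pairs $(s,a)$ with $a\ne\sigma(s)$. Every $y\in\mathcal Y$ has $v(y)\ge\lambda/(KA)$. Let $g_y(x)$ be the probability of producing $x$ when starting with the pair $y$ and following $\sigma$ afterwards.

Suppose a pruned policy produces $x$. Its episode has a last pair $y\in\mathcal Y$ at or before $x$, and all later actions up to $x$ agree with $\sigma$. For a given $y$, this event has probability at most $g_y(x)$. Hence $\sum_{y\in\mathcal Y}g_y(x)\ge\epsilon/n$, and some $y$ has $g_y(x)\ge\epsilon/n^2$.

The behavior policy reaches this $y$ through kept pairs with probability $v(y)$. At each later step it agrees with $\sigma$ with probability at least $1/A$. Therefore
$$w(x)\ge v(y)\,A^{-(H-1)}g_y(x)\ge\frac{\lambda\epsilon}{KA^Hn^2},$$
which gives $c(x)\lesssim X$.

*Step 4: counting.* Charge each dropped pair $y$ the amount $e^{2Kv(y)}$. Charge each kept pair the product of $c(x)$ over its atoms in $T$. By Lemma 2, Step 2 and (4), the product of all charges is at least $1/\nu_\theta(G_\theta)$. There are two kinds of states.

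- Suppose $Kv(s,\sigma(s))\ge1$. Then every kept pair at $s$ has $Kv\ge1$. By (5), its most likely reward has $c\lesssim1$. By Step 3, its charge is $\lesssim X^{R-1}$. By (3), the same bound holds for every dropped pair at $s$.
- Suppose $Kv(s,\sigma(s))<1$. Then all other pairs at $s$ are dropped and have charge at most $e^2$. The pair $(s,\sigma(s))$ has charge $\lesssim X^R\le X^{A(R-1)}$, since $A,R\ge2$.

In both cases the state contributes $\lesssim X^{A(R-1)}$.

Finally, the values of $v$ in any one layer sum to at least $\mathbb P(F)\ge1/2$. So every layer has a state with $v(s,\sigma(s))\ge1/(2SA)$. This state is of the first kind because $K\ge2SA$. By (5) and $R^\kappa(r|s,\sigma(s))\ge\epsilon/n$, the target atoms of $(s,\sigma(s))$ have $c\lesssim Y$. The charge of this pair is thus $\lesssim Y^{R-1}$ in place of $X^{R-1}$. Making this replacement once per layer gives (2). ∎

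**Proof of Theorem 1, lower bound.** Put
$$\Lambda=Kd+n\log(1/\epsilon),\qquad\beta=2SA\Lambda/K,\qquad\gamma=2S\epsilon.$$
For large $C$ we have $A\beta\le1/2$ and $R\gamma\le1/2$. Define one instance $\theta=(\kappa,\mu)$ as follows.

- At a spine state, each action other than $a^*$ leads to a uniform state of the next layer. Every other pair leads to the next spine state.
- Every pair pays each reward $r\ne r_0$ with probability $\gamma$, and pays $r_0$ otherwise.
- At spine states, $\mu$ plays each $a\ne a^*$ with probability $\beta$. Elsewhere it is uniform.

In each layer, an episode is off the spine with probability at most $A\beta\le1/2$. The $H$ pairs $(s_h^*,a^*)$ therefore have $\rho_\theta\ge1/4\ge\beta$. Call the other $SA-H$ pairs *light*. Light pairs at spine states have $\rho_\theta\in[\beta/2,\beta]$. Each off-spine state is visited with probability in $[\beta/(2S),A\beta]$. So all light pairs have $\rho_\theta\in[\Lambda/K,\beta]$, and $d(\theta)\ge\Lambda/K\ge d$.

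Draw $K$ episodes, with support $B$. Some pair is missing with probability at most $SAe^{-\Lambda}$. By the Chernoff bound, some light pair is visited more than $2K\beta$ times with probability at most $SAe^{-K\beta/3}\le SAe^{-\Lambda}$.

Suppose neither event occurs. Then $\Pi^B$ contains all policies. Each pair is reached by some deterministic Markov policy with probability at least $1/S$. If an atom with $r\ne r_0$ is missing from $B$, it follows that $\ell(\kappa,B)\ge\gamma/S>\epsilon$.

Given all states and actions, the rewards are independent. A pair visited $k$ times shows all $R-1$ rare rewards with probability at most $\min\{1,k\gamma\}^{R-1}$, by a union bound over assignments of distinct visits to these rewards. Hence
$$\mathbb P(\ell(\kappa,B)\le\epsilon)\le2SAe^{-\Lambda}+\min\{1,K\gamma\}^{H(R-1)}\min\{1,2K\beta\gamma\}^{(SA-H)(R-1)}.$$

The first term is $\lesssim1/\Phi$, because $e^{-\Lambda}\le\epsilon^n$ and $\Phi\le(2/\epsilon)^n$. For the second, use $\min\{1,u\}\le2/(1+1/u)$ together with $K\gamma\lesssim K\epsilon$ and $K\beta\gamma\lesssim\epsilon(Kd+\log(1/\epsilon))$. It is also $\lesssim1/\Phi$. Lemma 3, with $p'$ concentrated on $\theta$, completes the proof. ∎

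**Proof of Corollary 1.** By (2) and Lemma 1, with probability at least $1-\delta$ some $B_i$ lies in $G_{\theta_{test}}$. Every pair in this $B_i$ has $\rho_{\theta_{test}}>0$. Let $V^*,Q^*$ be the optimal value functions of the test task. Every policy satisfies
$$V^*(s_0)-\mathcal J_{\kappa_{test}}(\pi)=\mathbb E^\pi\sum_h\big(V^*(s_h)-Q^*(s_h,a_h)\big).$$
Applying this to $\mu_{test}$ shows that $Q^*(s,a)=V^*(s)$ for every pair in $B_i$.

Given $\pi\in\Pi^{B_i}$, let $\pi'$ follow $\pi$ at states of $B_i$ and act greedily for $Q^*$ elsewhere. The same identity shows that $\pi'$ is optimal. The episodes of $\pi$ and $\pi'$ can be coupled to agree unless that of $\pi$ leaves $B_i$. This has probability at most $\epsilon$, and returns lie in $[0,H]$. ∎

### A.3 Main Results in Section 3.2

**Proof of Theorem 2.** Let $z=(\delta m/4^n)^{1/D}\ge1$ and $\epsilon=2nHR/(Kdz)$. We may assume $\epsilon<1$. For an instance $\theta$, put
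$$T=\{(s,a,r):\ \rho_\theta(s,a)>0,\ R^\kappa(r|s,a)\ge\epsilon/(HR)\}.$$
Every pair with $\rho_\theta>0$ appears in $T$ with its most likely reward.

Suppose $\nu_\theta(B)>0$ and $T\subseteq B$. Then the pairs in $B$ are exactly those with $\rho_\theta>0$, and every possible successor of such a pair appears in $B$. A policy in $\Pi^B$ can therefore leave only through a reward of conditional probability below $\epsilon/(HR)$. Thus $\ell(\kappa,B)\le\epsilon$.

Apply Lemma 2 with $F$ the set of all episodes. The most likely reward of each pair in $T$ has $w\ge d/R$, so $c\le2$. There are at most $D$ other atoms in $T$. They have $w\ge d\epsilon/(HR)$, so $c\le1+z\le2z$. Hence
$$1/\nu_\theta(G_\theta)\le2^{SA}(2z)^D=2^nz^D.$$
Lemma 1 gives $\mathbb P(L>\epsilon)\le4^nz^D/m=\delta$. The second inequality of the theorem follows from $n/D\le2$. ∎

**Proof of Proposition 1.** The upper bound follows from the first inequality of Theorem 2.

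For the lower bound, let all transitions and the behavior policy be uniform, so that $\rho_\theta\ge1/(SA)\ge d$. Let the reward at $(s,a)$ be uniform on a set $E(s,a)$ of size $\lfloor R/2\rfloor$, subject to $E(s_0,a^*)\ne\{r_1\}$. Since $\binom R{\lfloor R/2\rfloor}\ge2^{R/2}$, there are at least $2^{n/2}/2$ such instances. Let $p'$ be uniform on them.

Take $\theta,\theta',B'$ as in Lemma 3. Suppose that $\theta\ne\theta'$ and that $B'$ contains every pair. The reward sets have equal size, so some pair $(s,a)$ has a reward in $E(s,a)\setminus E'(s,a)$. A policy that plays $a$ at $s$ leaves $B'$ with probability at least $1/(SR)>\epsilon$.

The assumptions give $K\ge2nSA$, so $B'$ misses a pair with probability at most $SAe^{-2n}\le2^{-n/2}$. Also $\mathbb P(\theta=\theta')\le2\cdot2^{-n/2}$. Lemma 3 applies with $q=3\cdot2^{-n/2}$. ∎

### A.4 Main Results in Section 3.3

**Proof of Theorem 3.** Define $\sigma$ and $Y$ as in Appendix A.2.

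*Upper bound.* Let $F$ be the set of episodes that follow $\sigma$, and let $g(x)$ be the probability that $\sigma$ produces $x$. Then $\mathbb P(F)\ge A^{-H}$ and $w(x)\ge A^{-H}g(x)$. Put $T=\{x:g(x)\ge\epsilon/n\}$. As in Step 2 above, a union of episodes in $F$ that contains $T$ has $\ell\le\epsilon$.

The set $T$ has at most $SR$ atoms, each with $c\lesssim Y$. Every layer contains an atom with $g\ge1/n$, for which $c\lesssim1$. Lemma 2 gives $1/\nu_\theta(G_\theta)\lesssim A^{HK}Y^{SR-H}$, and Lemma 1 applies.

*Lower bound.* Let $\gamma=2\epsilon$, and take $C$ large enough that $SR\gamma\le1/2$. From every pair, move to each off-spine state of the next layer with probability $R\gamma$, and to the spine otherwise. Rewards are uniform off the spine. On the spine, each $r\ne r_0$ has probability $\gamma$. The behavior policy always plays $a^*$.

The layers of an episode are independent. Apart from the $H$ atoms $(s_h^*,a^*,r_0)$, each atom with action $a^*$ has probability exactly $\gamma$. There are $SR-H$ such atoms. The behavior policy is batch-constrained, so $\ell(\kappa,B)\le\epsilon$ requires $B$ to contain all of them.

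Each assignment of these atoms to the $K$ episodes is realized with probability $0$ or $\gamma^{SR-H}$. So $\mathbb P(\ell(\kappa,B)\le\epsilon)\le\min\{1,K\gamma\}^{SR-H}\lesssim Y^{-(SR-H)}$. Lemma 3 completes the proof. ∎

### A.5 Main Results in Section 4

**Proof of Proposition 2.** Let all transitions follow the spine. A task is a uniformly random action sequence $(u_0,\dots,u_{H-1})$. It pays $r_1$ for $u_h$ at $s_h^*$ and $r_0$ otherwise. The behavior policy plays this sequence.

The reward $r_0$ never appears in $U$, and a policy in $\Pi^{B_i}$ must play the sequence of task $i$. Its episode lies in $B_i$ if task $i$ equals the test task, and leaves $U$ otherwise. A union bound over $i$ gives (ii).

Until the first in-distribution episode, the belief is not updated. The hypotheses used up to that time can therefore be drawn in advance, independently of the test task. Each is correct with probability $A^{-H}$, which gives (i). ∎

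**Proof of Theorem 4.** Let $P(o|y)$ be the true outcome law. For $Z\sim\mathrm{Bin}(k,u)$,
$$\mathbb Ee^{\xi Z}\le e^{ku\xi(1+\xi)},\qquad\mathbb Ee^{-\xi Z}\le e^{-ku\xi(1-\xi)}.$$
By Markov's inequality, $|Z-ku|\le\xi ku+\iota/\xi$ with probability at least $1-2e^{-\iota}$.

Draw the successive outcomes of each pair in advance. Take a union bound over the at most $Sn$ choices of $(y,o)$ and over $k\le N$. At the start of any episode, with probability at least $1-1/N$, all $(y,o)$ with $k(y)\ge1$ satisfy
$$\alpha P(o|y)-\frac{8H\iota}{k(y)}\le\underline P(o|y)\le P(o|y),\qquad\alpha=1-\frac1{2H}.\tag{6}$$
Here we used $(1-\xi)/(1+\xi)\ge\alpha$. If $k(y)=0$, then $\underline P(o|y)=0$.

Condition on a history in which (6) holds. Since $\underline P\le P$, every hypothesis $j$ has $\underline p_j\le\ell(\kappa_{test},B_j)$. The selected hypothesis $i$ therefore has $\underline p_i\le L$.

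For $P(o|y)>0$, put
$$b(y,o)=\Big(1-\frac{\underline P(o|y)}{\alpha P(o|y)}\Big)_+\in[0,1].$$
Then $\underline P\ge\alpha(1-b)P$. By (6) and $\alpha\ge1/2$,
$$\sum_oP(o|y)\,b(y,o)\le\frac{32HSR\,\iota}{k(y)+1}.$$
This also holds trivially when $k(y)=0$. Using $\alpha^H\ge1/2$ and $\prod_h(1-b_h)\ge1-\sum_hb_h$, we obtain
$$\underline p_i\ge\frac12\,\mathbb E^{\pi_i}\Big[\mathbf 1\{\tau\not\subseteq B_i\}\prod_h\big(1-b(y_h,o_h)\big)\Big]\ge\frac12\Big(p_{out}^{\kappa_{test},B_i}(\pi_i)-\mathbb E^{\pi_i}\sum_hb(y_h,o_h)\Big).$$
Hence
$$p_{out}^{\kappa_{test},B_i}(\pi_i)\le2L+32HSR\,\iota\ \mathbb E^{\pi_i}\sum_h\frac1{k(y_h)+1}.$$

A pair is visited at most once per episode. So the terms $1/(k(y_h)+1)$ sum to at most $SA(1+\log N)\le SA\,\iota$ over all episodes. Episodes in which (6) fails contribute at most $1$ in expectation. The total is at most $2NL+32HSn\iota^2+1$. ∎

**Proof of Theorem 5, upper bound.** We use the following result.

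> **Zhang et al. (2024, Theorem 3).** Consider a time-inhomogeneous MDP with $S'$ states per step, $A$ actions and horizon $H'$. Suppose costs are nonnegative and sum to at most $H'$ on every trajectory, and let $c^*$ be the optimal expected cost. There is an algorithm whose regret over $N$ episodes is $\tilde O(\sqrt{S'AH'^2Nc^*}+S'AH'^2)$ with probability at least $1-\delta'$. The hidden factors are polylogarithmic in $S'AH'N/\delta'$.

Fix $U$ and the test task, and let $\ell^*=\min_\pi p_{out}^{\kappa_{test},U}(\pi)$. At each state appearing in $U$, identify every action absent from $U$ with one that is present. This does not increase $\ell^*$, because an absent action surely leaves $U$.

Add an absorbing state that is entered when an atom outside $U$ occurs. Add a final step that costs $H+1$ in this state, and let all other costs be zero. The agent can simulate this MDP using policies in $\Pi^U$. It has $H'=H+1$ and $c^*=H'\ell^*$. Equal layer sizes give $S'H'=O(S)$.

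Apply the cited result with $\delta'=1/(2N)$ and divide by $H'$:
$$\mathbb E[M_N\mid U,\kappa_{test}]\le N\ell^*+\tilde O\big(\sqrt{SAN\ell^*}+SA\big)\le2N\ell^*+\tilde O(SA).$$

Let $\bar\rho(x)$ be the probability that an episode of a random instance contains $x$. Comparing with $\mu_{test}$ and using only the first episode of each sub-dataset gives
$$\mathbb E\,\ell^*\le\sum_x\bar\rho(x)(1-\bar\rho(x))^m\le n/m.$$
Together with $M_N\le N$, this proves the upper bound. ∎

**Proof of Theorem 5, lower bound.** We give one distribution for each term.

*Part I: unseen atoms.* Call an atom $x=(s,a,r)$ a *type* if $r\ne r_0$ and $x$ is not of the form $(s_h^*,a^*,r_1)$. The number of types is $n'=SA(R-1)-H\ge n/4$.

The task of type $x$ follows the spine regardless of the actions, except that it passes through $s$ in the layer of $s$. At $s$ it pays $r$ for $a$ and $r_0$ for the other actions. At all other states it pays $r_1$. Its behavior policy plays $a$ at $s$ and $a^*$ elsewhere. Give each type probability $u=\min\{1/n',1/(2m)\}$, and give the remaining mass to the decoy.

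The set $U$ never contains the reward $r_0$, and it contains a type only if that type was drawn in training. If the test task has an unseen type, every episode leaves $U$. Hence
$$\mathbb E M_N\ge Nn'u(1-u)^m\ge N\min\Big\{\frac12,\frac n{16m}\Big\}.$$

*Part II: exploration.* Make one state in each layer $h\ge1$ a sink. Call the other states *live*, and let $S_L\ge S/2$ be their number. Each live state has an independent, uniformly random correct action. This action pays $r_1$ and leads to a uniform live state of the next layer. Every other pair pays $r_0$ and leads to the next sink. The behavior policy plays the correct actions.

Let $M$ count the episodes that contain a wrong action at a live state. Each contains exactly one such action and leaves $U$, so $M\le M_N$.

Call a live state *open* if its correct action has not been played and fewer than $(A-1)/2$ distinct wrong actions have been played there. The dataset is independent of the test task. Given the history, the correct action at an open state is therefore uniform over at least $A/2+1$ untried actions. A visit to an open state succeeds with probability at most $\min\{1/2,2/A\}$.

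Let $V$ count the visits to open states, and let $Z$ count the live states that are not open at the end. A state ceases to be open through a success or through at least $(A-1)/2$ mistakes. Thus
$$\mathbb EV\le2\,\mathbb EM,\qquad\mathbb EZ\le\frac2A\,\mathbb EV+\frac2{A-1}\,\mathbb EM\le\frac8A\,\mathbb EM.$$

Suppose at least half of the live states are open when an episode begins. Then the same holds within some layer. The episode either makes a mistake before that layer or arrives at a uniform live state in it. So it makes a mistake with probability at least $1/4$. States never reopen, so Markov's inequality gives
$$\mathbb EM\ge\frac N4\,\mathbb P(Z\le S_L/2)\ge\frac N4\Big(1-\frac{16\,\mathbb EM}{AS_L}\Big).$$
It follows that $\mathbb EM\ge\min\{N/8,SA/64\}$.

The larger of the bounds from Parts I and II is at least an absolute constant times $\min\{N,SA+Nn/m\}$. ∎
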